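# Pattern Recognition without a Length Bound, the Golden Ratio, and Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

Sonsino (1997) proved that myopic players who recognize cyclic patterns of bounded length converge almost surely to a pattern of pure Nash equilibria in generic "simple" games. We prove convergence in all simple games, with no bound on the length of the patterns and no restriction on switching between them. The main requirement is that a pattern of length $p$ may dispel the players' confusion only if it fits the last $\max\{2p,\lceil\tau^2(p-1)\rceil\}$ observations, where $\tau$ is the golden ratio. The constant $\tau^2$ is best possible. In fact, convergence can fail in the Battle of the Sexes if the requirement is lowered by five observations at a single, arbitrarily large, Fibonacci length. *Journal of Economic Literature* Classification Numbers: C72, D83.

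## 1. INTRODUCTION

Nash equilibrium presumes that the players forecast one another correctly. The theory of learning in games asks whether experience can produce such forecasts. One of the most natural ways to use experience is to notice that play has been going around a cycle, and to expect the cycle to go on.

Sonsino (1997) built a general model of this behavior. His players either recognize a cycle at the end of the history, or are "confused" and try several simple forecasts at random. Call a game *simple* if every product set of strategies that is closed under best responses contains a pure equilibrium. Sonsino's main theorem says that, in a generic simple game, play converges almost surely to a fixed cycle of pure equilibria.

The theorem assumes that no pattern longer than a fixed bound $L$ is ever fully recognized. The bound is there because a long pattern and a short one can fit the same history and make different predictions. In Sonsino's stationary model (his Proposition 5.2), every pattern must fit at least $3L-1$ observations, so that such conflicts never arise. His dynamic model (his Proposition 5.3) asks for less evidence. It keeps the bound, however, and adds two rules: the players must keep a pattern until it is contradicted, and must then wait before adopting another.

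This paper lets patterns of all lengths compete, and determines how much evidence is then needed for convergence. We work with two postulates.

*Postulate A. Confusion in the absence of evidence.* A pattern of length $p$ is *recognizable* if it fits the last

$$e(p)=\max\{2p,\lceil \tau^2(p-1)\rceil\},\qquad \tau=\frac{1+\sqrt5}{2},$$

observations. A long pattern thus needs about $\tau^2\approx2.618$ repetitions. When nothing is recognizable, the players are confused in Sonsino's sense.

*Postulate B. Free choice among patterns.* When some patterns are recognizable, there is one to which every player responds with probability at least $\epsilon$. The choice may depend on the history in any way. The players may abandon a pattern that has never failed them, and may take up another at once.

We also retain a weak form of Sonsino's assumption that an equilibrium repeated many times is repeated again.

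Our main result, Proposition 5.2, is almost sure convergence to a pattern of pure equilibria in every simple game. It contains Sonsino's stationary theorem. It also covers players who eventually recognize every pattern, and for whom every equilibrium pattern, however long, is the limit with positive probability. Proposition 6 shows that the theorem is false for every constant smaller than $\tau^2$.

The related literature has three strands. The first proves convergence to a single equilibrium or to a set closed under best responses (Young, 1993; Hurkens, 1995; Sanchirico, 1996; Hart and Mas-Colell, 2006). The players there do not extrapolate cycles. The second studies variants of fictitious play that condition on features of the history (Fudenberg and Levine, 1999; Lambson and Probst, 2004). These papers concern particular families of forecasting rules. We know of no earlier extension of Sonsino's theorem to patterns of unbounded length.

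The third strand belongs to combinatorics on words. Confirming a conjecture of Shallit, Mignosi *et al.* (1998) proved that a sequence is eventually periodic if each of its long prefixes ends with at least $\tau^2$ repetitions of some block. They also showed, using the Fibonacci word, that the constant is optimal. The constant and the extremal word in this paper come from their work. Their theorem would supply isolated dates at which the players are confused. Convergence needs more, because a long pattern may pull the players away from an equilibrium that they have just reached. We therefore prove a version that applies to selected dates, such as those at which play leaves an equilibrium.

Section 2 gives two examples, and Section 3 the definitions. Section 4 treats confused learning. Section 5 contains the main result, and also removes the length bound from Sonsino's dynamic theorem. Section 6 shows that the evidence requirement is sharp. Section 7 covers arbitrary finite games, Section 8 examines the other assumptions, and Section 9 concludes. The proofs of the propositions are in the Appendix.

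## 2. EXAMPLES

Both examples use the Battle of the Sexes:

| | Col $A$ | Col $B$ |
|---|---|---|
| Row $A$ | 1, 2 | 0, 0 |
| Row $B$ | 0, 0 | 2, 1 |

Write $a=(A,A)$ and $b=(B,B)$ for the pure equilibria, and put $c=(A,B)$ and $d=(B,A)$. The best response to $c$ is $d$, and the best response to $d$ is $c$.

### 2.1. *A Short Pattern That Hides a Long One*

Consider the path

$$a,a,c,\;a,a,d,\;a,a,c,\;a,a,d,\dots$$

Suppose five observations suffice to recognize a pattern of length three. After $a,a,c,a,a$ the players expect $c$, and so play $d$. After $a,a,d,a,a$ they expect $d$, and so play $c$. At all other late dates they use the pattern of length six, which correctly predicts $a$. They are never confused, and they miscoordinate forever.

### 2.2. *Correct Predictions without a Convention*

Consider next the Fibonacci word

$$f=a,b,a,a,b,a,b,a,a,b,a,a,b,\dots,$$

the limit of the blocks $u_0=a$, $u_1=ab$, $u_{k+2}=u_{k+1}u_k$. Every long initial segment of $f$ ends with at least $2.6$ repetitions of a pattern that correctly predicts the next entry (see the proof of Proposition 6). Players who are satisfied with $2.6$ repetitions can therefore follow $f$ forever. They are never confused and never surprised, yet they settle on no pattern.

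The main result implies that, with $2.62$ repetitions, neither kind of failure can occur in any simple game.

## 3. THE MODEL: NOTATION AND DEFINITIONS

### 3.1. *The Stage Game*

Let $\Gamma$ be a finite strategic-form game with $n$ players and profile space $S=\prod_i S^i$. For $x\in S$, let $\mathrm{BR}^i(x)$ be the set of $i$'s pure best responses to $x^{-i}$, and let $\mathrm{BR}(x)=\prod_i\mathrm{BR}^i(x)$. The set of pure Nash equilibria is $\mathrm{PN}=\{x:x\in \mathrm{BR}(x)\}$.

A *subgame* is a nonempty product set $G=\prod_iG^i\subseteq S$. It is *closed* if $\mathrm{BR}(x)\subseteq G$ for all $x\in G$. The game is *simple* if every closed subgame meets $\mathrm{PN}$. It is *generic* if every $\mathrm{BR}(x)$ is a singleton.

We do not assume genericity. To handle ties, put

$$R^i(x)=\begin{cases}\{x^i\}&\text{if }x^i\in\mathrm{BR}^i(x),\\ \mathrm{BR}^i(x)&\text{otherwise,}\end{cases}\qquad R(x)=\prod_iR^i(x).$$

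Thus a player who expects $x$ keeps his own part in $x$ when that is optimal. Note that $R(x)=\{x\}$ for $x\in\mathrm{PN}$, and $x\notin R(x)$ for $x\notin \mathrm{PN}$. In a generic game $R=\mathrm{BR}$.

### 3.2. *The Learning Process*

The game is played at dates $1,2,\dots$. We write $s_t$ for the profile played at date $t$, and $z_t=(s_1,\dots,s_t)$ for the history through date $t$. A *learning model* assigns to each player $i$ and history $z$ a distribution $\phi^i(z)$ on $S^i$. Given the history, the players choose independently. The model is *myopic* if each player draws a prediction and plays a best response to it. All the models that we construct are myopic.

Fix $\epsilon>0$, and let $D(z_t)=\{s_{u+1}:u<t,\ s_u=s_t\}$ be the set of past successors of the latest profile.

DEFINITION. *Following and confusion.* Player $i$ *follows* the profile $x$ at $z$ if $\phi^i(z)(R^i(x))\ge\epsilon$. The players are *confused* at $z_t$ if, for every $i$ and every $x\in\{s_t\}\cup D(z_t)$, each element of $\mathrm{BR}^i(x)$ has probability at least $\epsilon$ under $\phi^i(z_t)$.

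Confused players follow every profile in $\{s_t\}\cup D(z_t)$. In a generic game, confusion is implied by Sonsino's Assumptions A.1 and A.2. Neither definition restricts how the remaining probability is used.

### 3.3. *Strategic Patterns*

A *pattern* is a finite nonempty sequence of profiles. It is a *PN pattern* if all its entries are in $\mathrm{PN}$. A path *converges* to a pattern if, from some date on, it consists of repetitions of that pattern. The path is *eventually $P$-periodic* if $s_{u+P}=s_u$ for all large $u$.

For $1\le p\le t$, let $m_t(p)$ be the largest $m\le t-p$ such that

$$s_{t-k}=s_{t-k-p}\qquad\text{for }0\le k<m.$$

The longest final segment of $z_t$ with period $p$ then has length $p+m_t(p)$. The *prediction* of the length $p$ at date $t$ is $s_{t+1-p}$.

DEFINITION. *Recognizable length.* A length $p\le t$ is *recognizable* at date $t$ if $p+m_t(p)\ge e(p)$.

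| $p$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 13 |
|---|---|---|---|---|---|---|---|---|---|
| $e(p)$ | 2 | 4 | 6 | 8 | 11 | 14 | 16 | 19 | 32 |

Recognizable lengths can disagree. After $b,a,a,b,a,a$, length $1$ predicts $a$ and length $3$ predicts $b$.

## 4. CONFUSED LEARNING AT SCATTERED DATES

Sonsino reaches an equilibrium along a block of consecutive confused dates. In our setting confused dates may be isolated and very far apart. His idea that the successors of a profile span a subgame still applies, because these successors accumulate over time.

PROPOSITION 4. *Let $\mathcal H$ be any set of histories at which the players are confused. Almost surely, if $z_t\in\mathcal H$ infinitely often, then there is a closed subgame $G$ such that, for each $y\in G$, infinitely many dates $t$ satisfy $z_t\in\mathcal H$ and $s_{t+1}=y$.*

## 5. CONFUSED LEARNING WITH UNBOUNDED PATTERN RECOGNITION

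### 5.1. *Competing Patterns*

The next proposition limits the ways in which patterns can interfere with each other. It involves neither payoffs nor probabilities.

PROPOSITION 5.1. *Let $s_1,s_2,\dots$ be any sequence in $S$.*

*(a) If the sequence is not eventually periodic, then at infinitely many dates no length is recognizable.*

*(b) Suppose the sequence is not eventually periodic. Let $E\subseteq S$ and $j\ge1$, and suppose infinitely many dates $t$ satisfy $s_{t-j+1},\dots,s_t\in E$ and $s_{t+1}\notin E$. Then at infinitely many of these dates no recognizable length predicts a profile outside $E$.*

*(c) Suppose the sequence is eventually periodic and visits $X\subseteq S$ infinitely often. Then at infinitely many dates $t$ we have $s_{t+1}\in X$, and every recognizable length predicts either $s_{t+1}$ or a profile outside $X$.*

Part (a) combines and slightly strengthens two known results. One is the theorem of Mignosi *et al.* (1998), which has $\lceil\tau^2p\rceil$ in place of $e(p)$. The other, due to Karhumäki *et al.* (2002), says that a sequence is eventually periodic if each long prefix ends with two copies of a block of length at most four.

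Parts (b) and (c) are what the learning problem requires in addition. By (b), on an aperiodic path the patterns cannot account for all the exits from a set. By (c), short patterns cannot hide all the nonequilibrium entries of a cycle, as they did in Example 2.1.

### 5.2. *The Convergence Result*

We assume that the following hold for some $\epsilon>0$ and some date $\bar T$.

*Assumption H.1. Confusion.* If $t\ge\bar T$ and no length is recognizable at $z_t$, then the players are confused at $z_t$.

*Assumption H.2. Recognition.* If $t\ge \bar T$ and some length is recognizable at $z_t$, then there is a recognizable length whose prediction all the players follow at $z_t$.

*Assumption H.3. Persistence.* There is a summable sequence $\beta_j\ge0$ with the following property. If $z_t$ ends with $j$ consecutive plays of an equilibrium $a\in\mathrm{PN}$, and no shorter initial segment of $z_t$ does, then $s_{t+1}=a$ with probability at least $1-\beta_j$.

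Assumption H.2 needs no communication. It holds, for instance, if every player gives probability $\epsilon$ to the shortest recognizable length, whatever else he does. It also holds if the players stay confused, because the prediction of a recognizable length lies in $D(z_t)$. The players are therefore free to demand more evidence than $e(p)$. Assumption H.3 concerns only runs of record length.

PROPOSITION 5.2. *Let $\Gamma$ be a simple game. Every learning model on $\Gamma$ that satisfies H.1–H.3 converges almost surely to a PN pattern.*

Sonsino's stationary theorem is a special case. In his model a pattern of length $p\le L$ is recognized only if it fits at least the last $3L-1$ observations, and $3L-1\ge3p-1\ge e(p)$. Its prediction is then adopted with probability one. At all other late histories the players are confused. This gives H.1 and H.2. His Assumption B.2, applied to patterns of length one, gives H.3 with $\beta_j=0$ for large $j$.

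### 5.3. *Players Who Recognize Every Pattern*

Sonsino observed that it is inconsistent to require every pattern to be recognized with certainty after a number of repetitions that does not depend on the history. If that number may depend on what came before, all patterns can be accommodated.

PROPOSITION 5.3. *Every finite game has a myopic learning model that satisfies H.1–H.3 and has the following properties.*

*(a) Along every eventually periodic sequence, the probability that all the players predict $s_{t+1}$ at $z_t$ tends to one.*

*(b) Every PN pattern is the limit of play with positive probability.*

In the Battle of the Sexes, a single model thus converges almost surely and gives positive probability to every rational division of time between the two equilibria.

### 5.4. *Cautious Pattern Recognition*

Sonsino's dynamic model allows recognition on less evidence than $e(p)$, so it is not a case of Proposition 5.2. Proposition 4 shows, however, that its rules on switching suffice without a length bound, without any evidence requirement, and without genericity.

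Let $\psi(z_t)\in\{0,\dots,t\}$ be the length in use at $z_t$, with $0$ standing for confusion. Call a model *cautious* if, for some such function $\psi$, the following hold along every path for $t\ge\bar T$.

1. If $\psi(z_t)=0$, the players are confused. If $\psi(z_t)=p>0$, they all follow $s_{t+1-p}$.
2. If $\psi(z_t)=p>0$ and $s_{t+1}=s_{t+1-p}$, then $\psi(z_{t+1})=p$.
3. If $\psi(z_t)=p>0$ and $s_{t+1}\ne s_{t+1-p}$, then $\psi(z_{t+k})<k$ for all $k\ge1$.

PROPOSITION 5.4. *In a simple game, every cautious model that satisfies H.3 converges almost surely to a PN pattern.*

This contains Sonsino's dynamic theorem. Condition 1 follows from his A.1, A.2, B.3 and B.4. Conditions 2 and 3 follow from his B.6 and B.5, and H.3 from his B.2.

## 6. SHARPNESS OF THE EVIDENCE REQUIREMENT

An *evidence requirement* is any integer-valued function $e'$ with $e'(p)\ge p$. It defines recognizability, and hence H.1 and H.2, in the same way as $e$.

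PROPOSITION 6. *Let $e'$ be an evidence requirement satisfying one of the following:*

*(a) $e'(p)\le2p-1$ for some $p$;*

*(b) $e'\le e$, and $e'(p)\le e(p)-5$ for some Fibonacci number $p\ge13$;*

*(c) $\limsup_{p\to\infty}e'(p)/p<\tau^2$.*

*Then the Battle of the Sexes has a myopic learning model that satisfies H.1–H.3 with $e'$ in place of $e$, and that converges to a PN pattern with probability zero.*

By (a), none of the values $e(1),\dots,e(4)$ can be lowered even by one. By (b), the requirement is exact to within five observations at infinitely many lengths, each taken separately. By (c), no amount of care with short patterns compensates for a smaller constant.

## 7. A GENERAL CONVERGENCE RESULT

A closed subgame is *minimal* if it contains no other closed subgame.

PROPOSITION 7. *Let $\Gamma$ be any finite game, and assume H.1–H.3. Almost surely, either play converges to a PN pattern, or it spends arbitrarily long runs of consecutive dates in some minimal closed subgame that contains no pure equilibrium.*

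A simple game has no such subgame, so Proposition 5.2 follows at once.

Suppose, in the spirit of Sonsino's Assumption C, that play is trapped in such a subgame once it has stayed there for a given number of consecutive dates. The second alternative then becomes convergence to that subgame. In this case H.1–H.3 are needed only before trapping occurs. Indeed, later behavior can be replaced by that of Proposition 5.3 without affecting the paths that are never trapped.

## 8. GENERALIZATIONS AND DISCUSSION OF ASSUMPTIONS

### 8.1. *Uncoordinated Recognition*

Weaken H.2 so that each player follows the prediction of some recognizable length, which may differ across players. In a simple game, play still converges almost surely to a pattern, because Steps 1 and 2 in the proof of Proposition 7 use only this weaker condition.

The limit need not be a PN pattern. In the Battle of the Sexes, consider repetitions of $a,b,a,a,b,a,a,c$. Just before $c$, length $1$ predicts $a$ and length $3$ predicts $b$. If the row player uses the first and the column player the second, they play $c$. At the other late dates both can use length $8$. With behavior off this path as in the proof of Proposition 6, all the other assumptions hold.

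### 8.2. *The Class of Games*

Simplicity is necessary for Proposition 5.2. Suppose a closed subgame $G$ contains no pure equilibrium. At the start, and as long as all observations lie in $G$, let each player draw a prediction uniformly from $G$ and choose uniformly among his best responses. At other histories use the model of Proposition 5.3. Then H.1–H.3 hold and play never leaves $G$.

## 9. DISCUSSION

Pattern recognition leads to equilibrium conventions even if the players entertain patterns of any length and change their minds as often as they like. It is enough that they ask for about $2.618$ repetitions before a pattern displaces their other forecasts. No smaller constant gives the same guarantee.

We have obtained no rate of convergence. Nor have we decided whether $e(p)$ can be lowered by a few observations at individual lengths $p\ge5$. Finally, the players in Example 2.2 play an equilibrium at every date, although they follow no fixed pattern. It remains open whether a constant below $\tau^2$ guarantees that only equilibria are eventually played.

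## APPENDIX: PROOFS OMITTED IN THE TEXT

We use Lévy's extension of the Borel–Cantelli lemmas (Williams, 1991, Section 12.15). If the events $A_t$ are adapted to a filtration $(\mathcal F_t)$, then, almost surely, infinitely many of them occur if and only if $\sum_t\Pr(A_{t+1}\mid\mathcal F_t)=\infty$.

LEMMA A.1. *Let $\mathcal H$ be a set of histories and let $Y\subseteq S$. Suppose that, at every history in $\mathcal H$, the next profile lies in $Y$ with probability at least $\epsilon^n$. Almost surely, if $z_t\in\mathcal H$ infinitely often, then infinitely many $t$ satisfy both $z_t\in\mathcal H$ and $s_{t+1}\in Y$.*

*Proof.* Apply Lévy's theorem to $A_{t+1}=\{z_t\in\mathcal H,\ s_{t+1}\in Y\}$. ∎

Each proof below applies this lemma to countably many pairs $(\mathcal H,Y)$ that do not depend on the realized path. We discard the union of the corresponding null sets without further comment.

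LEMMA A.2. *Assume H.3. Almost surely, if an equilibrium $a\in\mathrm{PN}$ is played in arbitrarily long runs, then play converges to $a$.*

*Proof.* Let $F_j$ be the event that $a$ is at some time played $j$ times in a row and that, on the first such occasion, the next profile differs from $a$. Then $\Pr(F_j)\le\beta_j$, so almost surely only finitely many $F_j$ occur. Suppose the runs of $a$ are unbounded. For all large $j$, the first run of length $j$ is then extended by one date, and the extension is the first run of length $j+1$. By induction this run never ends. ∎

### Proof of Proposition 4

For $s\in S$ and nonempty $D\subseteq S$, let $\mathcal H(s,D)$ consist of the histories $z\in\mathcal H$ that end with $s$ and have $D(z)=D$. Put

$$G(D)=\prod_i\ \bigcup_{x\in D}\mathrm{BR}^i(x).$$

At every history in $\mathcal H(s,D)$, each $y\in G(D)$ is played next with probability at least $\epsilon^n$.

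Take a path that visits $\mathcal H$ infinitely often. Some profile $s$ ends infinitely many of these histories. Let $D$ be the set of all profiles that ever come immediately after $s$ on the path. Since $S$ is finite, $D(z_t)=D$ at all late dates with $s_t=s$. Hence $\mathcal H(s,D)$ is visited infinitely often.

By Lemma A.1, each $y\in G(D)$ comes immediately after infinitely many of these visits. In particular $G(D)\subseteq D$. The definition of $G(D)$ now gives $\mathrm{BR}(y)\subseteq G(D)$ for every $y\in G(D)$, so $G(D)$ is closed. ∎

### Proof of Proposition 5.1

Since $\tau^2=\tau+1$, a length $p$ is recognizable at $t$ if and only if

$$m_t(p)\ge p\quad\text{and}\quad m_t(p)\ge\tau p-\tau^2. \tag{1}$$

For $p\ge3$ the second inequality implies the first, because then $\tau p-\tau^2>p-1$. A length recognizable at $t$ is at most $t/2$.

Fix $X\subseteq S$ and $j\ge0$. Call a date $t\ge\max\{j,1\}$ *marked* if $s_{t+1}\in X$ and none of the last $j$ entries of $z_t$ is in $X$. Call a length *relevant* at $t$ if it is recognizable and its prediction is in $X$. For marked $t$, let $p(t)$ be the least relevant length, or $\infty$ if there is none.

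If $t$ is marked and $p$ is relevant at $t$, then $t-p$ is marked. Indeed, $s_{t-p+1}\in X$, which forces $p>j$. So $m_t(p)>j$, and the last $j$ entries of $z_{t-p}$ equal those of $z_t$.

We compare the shortest repetition at a date with the shortest one a period earlier. This is in the spirit of the proof of the theorem of Mignosi *et al.* (1998); see also Lothaire (2002, Chapter 8). Here we must also keep track of the predictions and of the additive term in (1).

LEMMA 5.1.1. *Let $t$ be marked, with $p=p(t)<\infty$. Either $p(t-p)\ge p$, or else $p\le4$ and some marked date $t'\in\{t-1,t-2\}$ has $p(t')>4$.*

*Proof.* Suppose $q=p(t-p)<p$. Put $M=m_t(p)$ and $N=m_{t-p}(q)$. Thus $M$ satisfies the bounds (1) for $p$, and $N$ satisfies them for $q$. Since $\tau$ is irrational, there are two cases.

*Case 1: $p>\tau q$.* For $0\le k<\min\{N,M-q\}$,

$$s_{t-k}=s_{t-p-k}=s_{t-p-q-k}=s_{t-q-k}.$$

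Hence $m_t(q)\ge\min\{N,M-q\}$. Now

$$M-q\ge\tau p-\tau^2-q>\tau^2q-q-\tau^2=\tau q-\tau^2.$$

If $q\le2$, then $p>\tau q$ gives $p\ge2q$, so also $M-q\ge q$. Thus $q$ is recognizable at $t$. Since $q-1<M$, its prediction is $s_{t+1-q}=s_{t-p+1-q}$, which lies in $X$. So $q$ is relevant at $t$, contradicting the minimality of $p$.

*Case 2: $p<\tau q$.* Put $h=p-q$. Then $q>\tau h$ and $p>\tau^2h$. In particular $N-h>0$, and we know that $M-p\ge0$. For $-1\le k<\min\{M-p,N-h\}$,

$$s_{t-h-k}=s_{t-p-h-k}=s_{t-2p-k}=s_{t-p-k}.$$

The three equalities use $0\le h+k<M$, $0\le h+k<N$ and $0\le p+k<M$, respectively. Taking $k=-1$ gives

$$s_{t+1-h}=s_{t+1-p}\in X. \tag{2}$$

For $k\ge0$ the last term of the chain equals $s_{t-k}$. Hence $m_t(h)\ge\min\{M-p,N-h\}$. Moreover,

$$M-p\ge p/\tau-\tau^2>\tau h-\tau^2,\qquad N-h\ge\tau q-\tau^2-h>\tau h-\tau^2.$$

It follows that $h$ is recognizable at $t$ in each of these situations:

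- $h\ge3$.
- $h=2$. Here $p\ge6$, so $M-p\ge6/\tau-\tau^2>1$ and $N-h\ge q-2\ge2$.
- $h=1$ and $p\ge5$. Here $M-p\ge5/\tau-\tau^2>0$ and $N-h>0$.

By (2) and the minimality of $p$, however, $h$ is not recognizable at $t$. Therefore $h=1$, $p\in\{3,4\}$, and $s_{t-1}\ne s_t$. By (2), $s_t\in X$. So $j=0$, and a date is marked whenever the next profile is in $X$. In particular $t-1$ is marked.

Suppose $(p,q)=(3,2)$. Then $z_{t-3}$ ends with a block $xyxy$, and $z_t$ ends with $xyxyyxy$, where $x\neq y$. So $z_{t-1}$ ends with $xyxyyx$. Its last entry differs from the entries one, two and four places earlier, and $xyx\ne yyx$. No length up to $4$ is recognizable at $t-1$.

Suppose $(p,q)=(4,3)$. Then $z_{t-4}$ ends with a block $xywxyw$, and $z_t$ ends with $xywxywwxyw$, where $y\ne w$. Also $x\in X$, since $x$ is the prediction of $q$ at $t-4$.

- If $x\ne y$, consider $z_{t-1}$, which ends with $ywxywwxy$. Its last entry differs from each of the three before it, and $ywxy\ne wwxy$. No length up to $4$ is recognizable at $t-1$.
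- If $x=y$, then $s_{t-1}\in X$, so $t-2$ is marked. The history $z_{t-2}$ ends with $yywyywwy$. Its last entry differs from the two before it, $wyy\ne wwy$, and $yywy\ne ywwy$. No length up to $4$ is recognizable at $t-2$. ∎

LEMMA 5.1.2. *Suppose there are infinitely many marked dates, and $p(t)<\infty$ at all marked $t\ge T$. Then $P=\limsup p(t)$, taken over marked dates, is finite, and the sequence is eventually $P$-periodic.*

*Proof.* Suppose some marked $t\ge T$ has $p=p(t)\ge\max\{T,5\}$, and take the earliest such $t$. The date $t-p\ge p\ge T$ is marked, and Lemma 5.1.1 gives $p(t-p)\ge p$. This contradicts the choice of $t$. Hence $P$ is finite.

Choose $T'$ such that $p(t)\le P$ at all marked $t\ge T'$, and put $T''=T'+P+2$. Let $t\ge T''$ be marked, with $p(t)=P$. The second alternative of Lemma 5.1.1 would give a marked $t'\ge T'$ with $p(t')>4\ge P$, which is impossible. So $p(t-P)=P$.

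Repeating the argument, $P$ is recognizable at $t,t-P,t-2P,\dots$, down to the first of these dates below $T''$. By the first inequality in (1), $s_u=s_{u-P}$ for $T''\le u\le t$. Since $t$ can be taken arbitrarily large, the lemma follows. ∎

LEMMA 5.1.3. *Suppose $s_{u+P}=s_u$ for all $u\ge T$, and let $t\ge2(T+P)$. If $p$ is recognizable at $t$ and $m_t(p)\ge P$, then $p$ predicts $s_{t+1}$.*

*Proof.* Since $p\le t/2$, we have $t+1-p-P\ge T$. Therefore

$$s_{t+1-p}=s_{t+1-p-P}=s_{t+1-P}=s_{t+1},$$

where the middle equality uses $m_t(p)\ge P$. ∎

We can now prove the proposition. If the sequence is not eventually periodic and has infinitely many marked dates, Lemma 5.1.2 shows that infinitely many of them have no relevant length. Taking $j=0$ and $X=S$ gives (a). Taking the given $j$ and $X=S\setminus E$ gives (b).

For (c), take $j=0$ and the given $X$. Any fixed eventual period of the sequence is relevant at all late marked dates, so Lemma 5.1.2 applies. It yields an eventual period $P$ such that $p(t)=P$ at infinitely many marked dates. At such a date, every relevant length $p$ satisfies $m_t(p)\ge p\ge P$. If the date is late enough, $p$ predicts $s_{t+1}$ by Lemma 5.1.3. ∎

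### Proof of Propositions 5.2 and 7

It suffices to prove Proposition 7. Let $\mathcal E$ consist of the singletons $\{a\}$ with $a\in\mathrm{PN}$, together with the minimal closed subgames that contain no pure equilibrium. Every closed subgame contains a member of $\mathcal E$. Each $E\in\mathcal E$ is a product set, and $R(x)\subseteq E$ for all $x\in E$.

*Step 1. On almost every path that is not eventually periodic, some $E\in\mathcal E$ is visited infinitely often.*

By Proposition 5.1(a) and H.1, the players are confused infinitely often. By Proposition 4, every profile in some closed subgame is played infinitely often. Take $E\in\mathcal E$ inside that subgame.

*Step 2. On almost every path that is not eventually periodic, each $E\in\mathcal E$ that is visited infinitely often is visited in arbitrarily long runs.*

For $j\ge1$, let $\mathcal H(E,j)$ be the set of histories of length at least $\max\{\bar T,j\}$ whose last $j$ entries are in $E$, and at which no recognizable length predicts a profile outside $E$. At such a history each player follows an element of $E$. This is the latest profile if H.1 applies, and a prediction if H.2 applies. Since $E$ is a product set, the next profile is in $E$ with probability at least $\epsilon^n$.

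We show by induction on $j$ that infinitely many histories on the path end with $j$ entries in $E$. For $j=1$ this is the hypothesis. Suppose it holds for $j$. If all but finitely many of these histories are continued in $E$, it holds for $j+1$. Otherwise, Proposition 5.1(b) shows that $\mathcal H(E,j)$ is visited infinitely often. By Lemma A.1, infinitely many of these visits are continued in $E$, and again the claim holds for $j+1$.

By Steps 1 and 2, almost every path that is not eventually periodic has arbitrarily long runs in some $E\in\mathcal E$. By Lemma A.2, $E$ is not a single equilibrium. So the second alternative of Proposition 7 holds on such paths.

*Step 3. Almost every eventually periodic path converges to a PN pattern.*

For $x\notin\mathrm{PN}$ and $P\ge1$, let $\mathcal K(x,P)$ be the set of histories of length at least $\bar T$ at which

- $P$ is recognizable and predicts $x$, and
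- every recognizable length predicts an element of $\{x\}\cup\mathrm{PN}$.

At such a history, H.2 gives a profile $y\in\{x\}\cup\mathrm{PN}$ that all the players follow. Whether $y=x$ or $y\in\mathrm{PN}$, we have $x\notin R(y)$. So the next profile differs from $x$ with probability at least $\epsilon^n$.

Suppose a path is eventually $P$-periodic and visits $X=S\setminus\mathrm{PN}$ infinitely often. At all late dates $P$ is recognizable and predicts $s_{t+1}$. Proposition 5.1(c) therefore shows that $\mathcal K(x,P)$ is visited infinitely often for some $x\in X$. By Lemma A.1, $s_{t+1}\ne x=s_{t+1-P}$ at infinitely many dates. This contradicts eventual $P$-periodicity. ∎

### Proof of Proposition 5.3

Say that a player *guesses* if he draws a prediction $x$ uniformly from $S$ and then chooses uniformly from $\mathrm{BR}^i(x)$. If no length is recognizable, let every player guess. Otherwise, let $p$ be the recognizable length that maximizes $\ell=p+m_t(p)$, taking the smallest in case of a tie. With probability $1-2^{-\ell}$, each player predicts $x=s_{t+1-p}$ and chooses from $R^i(x)$. With the remaining probability he guesses. Assumptions H.1 and H.2 hold with $\epsilon=1/(2|S|^2)$.

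To check H.3, suppose $z_t$ ends with the first run of $j\ge2$ plays of $a\in\mathrm{PN}$. Length $1$ is recognizable, so $\ell\ge j$. A recognizable length $p>j$ would have $m_t(p)>j$, and so would give an earlier run of $j$ plays of $a$, ending at $t-p$. Hence every recognizable length is at most $j$ and predicts $a$. Thus H.3 holds with $\beta_1=1$ and $\beta_j=n2^{-j}$ for $j\ge2$.

For (a), suppose $s_{u+P}=s_u$ for $u\ge T$. At late dates $P$ is recognizable, so $\ell\ge t-T$. The selected length then has $m_t(p)\ge\ell/2\ge P$, and it predicts $s_{t+1}$ by Lemma 5.1.3. All the players make this prediction with probability at least $1-n2^{T-t}$.

For (b), consider the path that repeats a given PN pattern from date $1$. Each step has positive probability, because the players may guess. By the last estimate, the probabilities of leaving the path are summable. The whole path therefore has positive probability. ∎

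### Proof of Proposition 5.4

Say that $z_{t+1}$ *ends in a contradiction* if $t\ge\bar T$, $\psi(z_t)=p>0$ and $s_{t+1}\ne s_{t+1-p}$. Every path falls under one of three cases.

*Case 1: there are infinitely many contradictions.* Let $\mathcal H$ be the set of histories that end in a contradiction. By conditions 1 and 3, the players are confused there. For $a\in\mathrm{PN}$ and $j\ge1$, let $\mathcal H_j(a)$ consist of the histories in $\mathcal H$ extended by $j$ plays of $a$. By Proposition 4 and simplicity, some $\mathcal H_1(a)$ is visited infinitely often.

On $\mathcal H_j(a)$, condition 3 gives $\psi\le j$, so all the players follow $a$. By Lemma A.1 and induction, every $\mathcal H_j(a)$ is visited infinitely often. Lemma A.2 gives convergence to $a$.

*Case 2: $\psi=0$ at all late dates.* By Proposition 4, some $a\in\mathrm{PN}$ is played infinitely often. Apply Lemma A.1 inductively to the confused histories that end with $j$ plays of $a$. The runs of $a$ are unbounded, and Lemma A.2 applies again.

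*Case 3: neither of the above.* Then $\psi=p>0$ at some date beyond $\bar T$ and beyond all contradictions. By condition 2, $\psi=p$ and $s_{t+1}=s_{t+1-p}$ from then on. Suppose some $x\notin\mathrm{PN}$ occurs infinitely often. Apply Lemma A.1 to the histories of length at least $\bar T$ at which the length in use predicts $x$, with $Y=R(x)$. Since $x\notin R(x)$, this yields infinitely many contradictions, contrary to the case hypothesis. So the limit is a PN pattern. ∎

### Proof of Proposition 6

It suffices to find a path with three properties:

1. It does not converge to a PN pattern.
2. Its runs of a single profile have bounded length.
3. At every late date $t$, some length that is recognizable under $e'$ predicts a profile whose best response is $s_{t+1}$.

Let the players follow this path with probability one. Off the path, let them repeat an equilibrium that has just been played $e'(1)$ times in a row, and otherwise toss fair coins. This behavior is myopic, since each action is the best response to some profile. Assumptions H.1 and H.2 hold with $\epsilon=1/2$. Assumption H.3 holds with $\beta_j=1$ for small $j$ and $\beta_j=0$ for large $j$.

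*Case (a).* Repeat the pattern $a^{p-1}c\,a^{p-1}d$, where $a^{p-1}$ denotes $p-1$ plays of $a$. Before each late $d$, the history ends with $a^{p-1}c\,a^{p-1}$. So $p$ is recognizable and predicts $c$, whose best response is $d$. The dates before $c$ are symmetric. At all other late dates, $2p$ is recognizable and predicts $a$.

*Cases (b) and (c).* We use the Fibonacci word $f$ of Example 2.2. Its repetitions were analyzed by Mignosi *et al.* (1998) and Shallit (2023); we derive the facts we need directly.

Let $q_k$ be the length of $u_k$, so that $q_0,q_1,q_2,q_3,\ldots=1,2,3,5,\dots$. The word $f$ is a concatenation of blocks $ab$ and $aba$, so its runs have length at most two. The frequency of $b$ in $u_k$ is $q_{k-2}/q_k$, which tends to the irrational number $\tau^{-2}$. Hence $f$ is not eventually periodic. It remains to check property 3.

We first claim that there are $J\ge2$ and $k\ge2$ such that

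$$e'(q_j)\le q_{j+2}-2\ \text{ for all }j\ge J,\qquad e'(q_k)\le q_{k+2}-2-q_{J+1}. \tag{3}$$

In case (c) this follows from $q_{j+2}/q_j\to\tau^2$: choose $J$ large, and then $k$ large. In case (b), Binet's formula gives $|\tau^2q_j-q_{j+2}|=\tau^{-j-2}<0.15$ for $j\ge2$. Also $q_{j+2}-2\ge2q_j$ for such $j$. Hence $e(q_j)=q_{j+2}-2$, and (3) holds with $J=2$ and $q_k=p$.

Let $w_j$ be the prefix of $f$ of length $q_{j+2}-2$. The words $u_{j+1}u_j$ and $u_ju_{j+1}$ agree except in their last two entries. This is clear for $j=0$. The induction step follows from

$$u_{j+2}u_{j+1}=u_{j+1}(u_ju_{j+1}),\qquad u_{j+1}u_{j+2}=u_{j+1}(u_{j+1}u_j).$$

Consequently $w_j=u_jw_{j-1}$ for $j\ge1$. Since $w_{j-1}$ is a prefix of $w_j$, both $w_j$ and $u_jw_j$ have period $q_j$. Also, $w_K$ ends with $w_j$ whenever $K\ge j$. Finally,

$$w_{j+2}=u_{j+2}w_{j+1}=u_{j+1}\,(u_jw_j)\,v,\qquad\text{where } |v|=q_{j+1}. \tag{4}$$

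Given a late date $t$, choose $K\ge k$ with $|w_{K-1}|<t+1\le|w_K|$. Then $z_{t+1}$ is $w_K$ with its last $r$ entries removed, where $0\le r<q_K$.

- Suppose $r<q_{J+1}$. Then $z_{t+1}$ ends with $w_k$ less its last $r$ entries. This segment has period $q_k$. By (3), its length is at least $q_{k+2}-1-q_{J+1}\ge e'(q_k)+1$.
- Otherwise $q_{j+1}\le r<q_{j+2}$ for some $j\ge J$, and $j+2\le K$. By (4), $z_{t+1}$ ends with $u_jw_j$ less its last $r-q_{j+1}\le q_j-1$ entries. This segment has period $q_j$. By (3), its length is at least $q_{j+2}-1\ge e'(q_j)+1$.

In both cases some length is recognizable at date $t$ and predicts $s_{t+1}$. As $s_{t+1}$ is a strict equilibrium, it is its own best response, and property 3 holds. ∎
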